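\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ag}{\operatorname{ag}}
\newcommand{\Sq}{\operatorname{Sq}}
\renewcommand{\epsilon}{\varepsilon}

\title{Robust feature selection with learned centers: preserving the $\ell_1$ loss of all soft labelings within any constant factor can take $k^{3-o(1)}$ features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many features must be kept when data are fitted by $k$ learned centers under a robust loss. For a data matrix $X$ and a matrix $Y$ of soft labels, the loss is $\min_\mu\|Y\mu-X\|_1$. A signature is a reweighted set of features that preserves this loss for all $Y$ at once, as a strong coreset does in low-rank approximation. For the squared loss, $O(k)$ features give any fixed accuracy.
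Our main contribution is that the $\ell_1$ loss needs $k^{3-o(1)}$ features in the worst case, even when it is only to be preserved within an arbitrarily large constant factor, or within $(\log k)^{1/10}$. The bound extends to the Huber loss and to the bit length of arbitrary summaries. It rests on a geometric fact: there are $k^{2-o(1)}$ unit vectors of $\ell_1$ such that any subset of them lies within $o(1)$ of a subspace of dimension at most $k$, while all the others stay at distance exactly one.
Our second contribution is a matching existence result: $O(k^3\epsilon^{-2}\log^4(2k/\epsilon))$ features give the factor $1+\epsilon$, whatever the size of $X$. The exponent of $k$ is therefore three at every fixed distortion. The lower bounds are asymptotic in $k$ and do not cover labels restricted to $\{0,1\}$.
\end{abstract}

\section*{Introduction}

We ask how small a set of features can be if it has to stand in for the whole data in a robust model with class centers. Barlaud, Chambolle and Caillau \cite{BCC} classify biological data with the loss $\|Y\mu-XW\|_1$, or its Huber smoothing, which they minimize jointly in sparse weights $W$ and centers $\mu$. Their model departs from least squares in two ways: the loss is robust, and the centers are optimized. They stress the importance of the number of selected genes, and set it by cross validation. We consider the version of this question in which the genes are chosen before the labels are known, and a sample may be a mixture of classes. The selected genes must then preserve the sum of the $\ell_1$ distances from the columns of $X$ to any subspace that the labels may span.

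For Euclidean distances the answer is essentially linear in $k$. With squared distances, $O(k/\epsilon^2)$ columns give the factor $1+\epsilon$ \cite{CEMMP}. With unsquared distances, bounds independent of the size of $X$ were found in \cite{SW,HV}, and column subsets of size nearly linear in $k$ in \cite{WY}; see also \cite{LMW}. Entrywise $\ell_1$ approximation \cite{SWZ} is less well understood. Jiang et al.\ \cite{JLLMW} point out that strong coresets were not known to exist for it, and work instead with Euclidean coresets, at a loss of about $\sqrt k$. The earlier lower bounds that we know of come from subspace embeddings \cite{LWW} and are essentially linear in $k$.

One might hope that a nearly linear number of features gives at least a constant factor. We show that it does not, and that accepting a larger constant does not lower the exponent at all. The factor $1.01$ and the factor $10^{6}$ both take $k^{3+o(1)}$ features in the worst case.

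The lower bound is a primal-dual construction. We store an arbitrary table of $k^{2-o(1)}$ bits in a subspace, so that the distance from a fixed vector to the subspace reads one bit. The difficulty is to make the two possible distances differ by a large factor without losing storage. We reduce this to finding error-correcting codes of nearly linear length whose distance has a short, exact certificate, and we construct such codes.

Several ingredients have earlier sources. Passing from a factorization to a linear program follows \cite{Yan,FFGT}, and is close to span programs \cite{KW}. Reading a tensor code one axis at a time is the sum-check pattern of \cite{Meir13}. Alternating tensor products with distance amplification \cite{ABNNR} comes from locally testable codes \cite{Meir09,KMRS}. We also use small-bias distributions \cite{NN} inside random subspaces, in the spirit of \cite{IKW}. What is new is the certificate, and an amplification step that preserves it at almost no cost in length.

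Section~\ref{s1} gives the model and the results. Section~\ref{s2} sets up the primal-dual certificates, and Section~\ref{s3} builds the codes. Section~\ref{s4} derives the lower bounds. Other losses, the choice of parameters and the upper bound are treated in the Appendix.

\section{A robust model with learned centers}\label{s1}

Let $X$ be an $m\times d$ matrix whose rows are samples and whose columns $X_1,\dots,X_d$ are features. A \emph{soft label matrix} is a nonnegative $Y\in\R^{m\times k}$ whose rows sum to one. The $\ell_1$ norm of a matrix is entrywise, all distances are in $\ell_1$, and logarithms are in base two. Optimizing the centers gives
\[
L_X(Y):=\min_{\mu\in\R^{k\times d}}\|Y\mu-X\|_1=\sum_{j=1}^d\dist(X_j,\operatorname{range}Y).
\]
A \emph{signature of distortion $D$} is a nonnegative diagonal matrix $W$ such that
\begin{equation}\label{sig}
L_X(Y)\le L_{XW}(Y)\le D\,L_X(Y)\qquad\text{for all soft label matrices }Y.
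\end{equation}
Its \emph{size} is its number of nonzero entries.

\begin{theorem}\label{lower}
Let $\gamma\in(0,1)$ and let $k$ be large enough in terms of $\gamma$. There is a matrix $X\in\{0,1\}^{k\times d}$ with $d\ge k^{3-\gamma}$ such that every signature of distortion $D$ has size at least $\bigl(1-D(\log k)^{-0.11}\bigr)d$. In particular, the size is at least $d/2$ whenever $D\le(\log k)^{1/10}$.
\end{theorem}

\begin{theorem}\label{upper}
For $k\ge1$ and $\epsilon\in(0,1)$, every real matrix $X$ has a signature of distortion $1+\epsilon$ and size $O(k^3\epsilon^{-2}\log^4(2k/\epsilon))$. It satisfies \eqref{sig} for all $Y\in\R^{m\times k}$.
\end{theorem}

Let $s(k,D)$ be the least size that suffices for all $X$. The two theorems give
\[
\lim_{k\to\infty}\frac{\log s(k,D)}{\log k}=3\qquad\text{for every fixed }D>1.
\]
The same limit holds if \eqref{sig} is required for all real $Y$, which is the usual definition of a strong coreset. The core of the lower bound is the following statement.

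\begin{theorem}\label{memory}
Let $\gamma\in(0,1)$, let $k$ be large enough in terms of $\gamma$, and put $N=\lfloor k/4\rfloor$. There are a dimension $\rho=2^{O((\log\log k)^2)}$ and vectors $g_i\in\R^\rho$, $i\in I$, with $k^{2-\gamma}\le|I|\le k^2$, having the following properties. The $g_i$ are uniform probability vectors on sets of a common size. For every $A\subset I$ there is a subspace $V_A\subset\R^\rho\times\R^N$ with
\[
\dist((g_i,0),V_A)\le(\log k)^{-0.11}\quad(i\in A),\qquad
\dist((g_j,0),V_A)=1\quad(j\notin A).
\]
\end{theorem}

\section{Primal-dual scheme, factorized formulation}\label{s2}

\subsection{Dualizing the distance}

A \emph{kernel} on a finite set $I$ is a function $K:I\times I\to\R$. We say that it has \emph{type} $(S,\eta)$ if
\[
K(i,j)=\langle\xi(i),\theta(j)\rangle,\qquad\|\xi(i)\|_1\le1,\quad\|\theta(j)\|_\infty\le\eta,
\]
for some vectors of dimension at most $S$. The $\xi(i)$ will be primal residuals, and the $\theta(j)$ dual certificates.

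\begin{lemma}\label{dual}
Let $g_i\in\R^\rho$ be the uniform probability vector on a set $\Gamma_i$, where all $\Gamma_i$ have the same size, and put $Q(i,j)=|\Gamma_i\cap\Gamma_j|/|\Gamma_i|$. Suppose that a kernel of type $(N,\eta)$, $\eta>0$, equals $Q$ on $A\times(I\setminus A)$. Then some subspace $V_A\subset\R^\rho\times\R^N$ is at distance at most $\eta$ from $(g_i,0)$ for $i\in A$, and at distance one from $(g_j,0)$ for $j\notin A$.
\end{lemma}

\begin{proof}
Let $V_A$ be spanned by the vectors $(g_i,-\eta\xi(i))$, $i\in A$. The first claim is immediate. For $j\notin A$, the vector $(\one_{\Gamma_j},\theta(j)/\eta)$ has sup norm one. Its inner product with the $i$-th generator is $Q(i,j)-\langle\xi(i),\theta(j)\rangle=0$, and its inner product with $(g_j,0)$ is one. Hence the distance is at least one, and it is at most $\|g_j\|_1=1$.
\end{proof}

The kernel must equal $Q$ exactly, since the dual vector must be orthogonal to $V_A$. For this reason every error term below is itself given a factorization.

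\subsection{Rules of computation}

\begin{lemma}\label{rules}
\begin{enumerate}
\item[(i)] Let $f:I\to\Sigma$. If $K$ has type $(S,\eta)$ on $\Sigma$, so has $K(f(i),f(j))$ on $I$. Every kernel on $\Sigma$ bounded by $\eta$ in absolute value has type $(|\Sigma|,\eta)$.
\item[(ii)] If $K,K'$ have types $(S,\eta),(S',\eta')$, then $K\pm K'$ has type $(S+S',\eta+\eta')$, and the pointwise product $KK'$ has type $(SS',\eta\eta')$. An average of $n$ kernels of type $(S,\eta)$ has type $(nS,\eta)$.
\item[(iii)] If $f:I\to\Sigma$ and each $K_c$, $c\in\Sigma$, has type $(S,\eta)$, then the kernel $\one[f(i)=f(j)]\,K_{f(i)}(i,j)$ has type $(|\Sigma|S,\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), compose the factors with $f$; for a bounded kernel, let $\xi$ run through the coordinate vectors. For a sum, concatenate the factors, multiplying $\xi,\xi'$ by $\eta/(\eta+\eta')$, $\eta'/(\eta+\eta')$ and dividing $\theta,\theta'$ by the same numbers. Averages follow. For a product, use $\xi\otimes\xi'$ and $\theta\otimes\theta'$. For (iii), concatenate over $c$ the vectors $\one[f(i)=c]\xi_c(i)$, and likewise $\one[f(j)=c]\theta_c(j)$.
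\end{proof}

\section{Structured codes}\label{s3}

Let $\F$ be the field with a prime number $p$ of elements. A \emph{code} of dimension $B$ and length $n$ is a linear map $E:\F^B\to\F^\Omega$ with $|\Omega|=n$. Put
\[
\ag_E(z)=\Pr_{y\in\Omega}[(Ez)_y=0].
\]
A function $F(z)$ on $\F^B$ is identified with the kernel $F(x-x')$. We call $E$ \emph{$(S,\eta)$-certified} if, for each coordinate $v\in[B]$,
\[
\ag_E(z)\,\one[z_v\ne0]\quad\text{has type }(S,\eta).
\]
This implies that $E$ has relative distance at least $1-\eta$, and $S$ measures the size of the certificate. By Lemma~\ref{rules}(i), the Reed--Solomon code of dimension $B$ and length $n\le p$ is $(p^B,(B-1)/n)$-certified. We need codes with $n$ close to $B$, with small $\eta$, and with $S$ far smaller than $p^B$.

\subsection{Tensor products}

Fix a code $E$ and $t\ge1$. Take a table $x\in(\F^B)^{\otimes t}$, an address $v\in[B]^t$ and positions $y\in\Omega^t$. For $0\le l\le t$, let $\pi_l(x,v,y)\in\F$ be the contraction of $x$ with the coordinate forms $v_1,\dots,v_l$ in the first $l$ factors, and with the forms $(E\,\cdot)_{y_{l+1}},\dots,(E\,\cdot)_{y_t}$ in the others. Thus $\pi_0$ is a symbol of $E^{\otimes t}x$, and $\pi_t=x_v$. On the set of pairs $(x,v)$ define the kernels
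\begin{equation}\label{PK}
\begin{aligned}
P_l\bigl((x,v),(x',v')\bigr)&=\Pr_y\bigl[\pi_r(x,v,y)=\pi_r(x',v',y)\text{ for }0\le r\le l\bigr],\\
K_l&=P_{l-1}-P_l\qquad(1\le l\le t).
\end{aligned}
\end{equation}

\begin{lemma}\label{tensor}
Suppose that $E$ is $(S,\eta)$-certified and $S\ge n\ge B$. Then:
\begin{enumerate}
\item[(a)] $K_l$ has type $(n^tp^{t+1},1)$;
\item[(b)] $\one[v_l=v_l']K_l$ has type $(2n^tp^{2t}S,\ \eta+1/p)$;
\item[(c)] $E^{\otimes t}$ is $\bigl(2tn^tp^{2t+1}S,\ t(\eta+1/p)\bigr)$-certified.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $y$, the event defining $K_l$ depends on at most $t+1$ field elements from each argument. This gives (a).

For (b), fix $c\in[B]$ and all coordinates of $y$ except $y_l$. For $0\le r<l$, leaving the $l$-th factor uncontracted in $\pi_r$ gives a vector $u_r(x,v)\in\F^B$. We have $\pi_r=(Eu_r)_{y_l}$ and $\pi_l=(u_{l-1})_{v_l}$. Put $z_r=u_r(x,v)-u_r(x',v')$ and
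\[
H_c=\one[(z_{l-1})_c\ne0]\ \Pr_{y_l}\bigl[(Ez_r)_{y_l}=0\text{ for all }r<l\bigr].
\]
When $v_l=v_l'=c$, the kernel $K_l$ is the average of $H_c$ over the fixed coordinates of $y$. For $\alpha$ uniform in $\F^l$, put $z^\alpha=\sum_{r<l}\alpha_rz_r$ and
\[
H_c'=\one[(z_{l-1})_c\ne0]\ \E_\alpha\bigl(\ag_E(z^\alpha)\one[z^\alpha_c\ne0]\bigr).
\]
By Lemma~\ref{rules}, $H_c'$ has type $(p^{l+1}S,\eta)$.

The difference $H_c-H_c'$ is an average over $y_l$ of functions of the $2l$ symbols $(Ez_r)_{y_l}$ and $(z_r)_c$. Such a function is zero if $(z_{l-1})_c=0$. Otherwise there are two cases. If all $(Ez_r)_{y_l}$ vanish, it equals $\Pr_\alpha[z_c^\alpha=0]=1/p$. If not, its absolute value is at most $\Pr_\alpha[(Ez^\alpha)_{y_l}=0]=1/p$. So $H_c-H_c'$ has type $(np^{2l},1/p)$. Averaging and using Lemma~\ref{rules}(iii), we obtain the bound $\eta+1/p$ in dimension at most
$Bn^{t-1}(p^{l+1}S+np^{2l})\le2n^tp^{2t}S$.

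For (c), fix $v=v'$ and put $z=x-x'$. Then $P_0=\ag_{E^{\otimes t}}(z)$, and $P_t=0$ if $z_v\ne0$. Therefore $\ag_{E^{\otimes t}}(z)\one[z_v\ne0]=\one[z_v\ne0]\sum_lK_l$, and (b) applies to each term.
\end{proof}

\subsection{Squaring the error}

Tensor products increase $\eta$, so we need a way to reduce it. Comparing two independent positions replaces $\ag_E$ by $\ag_E^2$, and hence $\eta$ by $\eta^2$, but it squares the length. We use only a small family of pairs of positions. It is chosen so that the change from independent pairs is a sum of averages of small terms, each involving few symbols.

\begin{lemma}\label{square}
Let $E$ be $(S,\eta)$-certified, of length $2^a$ with $a\ge2$, and let $\epsilon\in(0,1)$. Put $b=\lceil\log a\rceil$, let $q$ be the least power of two with $q\ge(4b+1)/\epsilon$, and assume $q\le p$. There is a code $\Sq(E,\epsilon)$ of the same dimension and of length $2^aq^{b+2}$ that is
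$(S^2+p^{6a+q^4},\ \eta^2+\epsilon)$-certified.
\end{lemma}

\begin{proof}
Identify $\Omega$ with the additive group $\F_2^a$. Let $\K$ be the field with $q$ elements, and fix an additive surjection $\Pi:\K^{2^b}\to\Omega$. For $0\le l\le b$ consider the random shift
\[
\omega_l=\Pi\bigl(w\otimes(1,\alpha_l)\otimes\dots\otimes(1,\alpha_1)\bigr),
\]
where $w\in\K^{2^{b-l}}$ and $\alpha_1,\dots,\alpha_l\in\K$ are independent and uniform. With $y$ uniform in $\Omega$, put
\[
\psi_l(z)=\Pr\bigl[(Ez)_y=(Ez)_{y+\omega_l}=0\bigr].
\]
Since $\omega_0$ is uniform, $\psi_0=\ag_E^2$. We claim that
\begin{equation}\label{hybrid}
\psi_{l+1}-\psi_l\quad\text{has type }(p^{4a+q^4},4/q)\qquad(0\le l<b).
\end{equation}

Fix $\alpha_1,\dots,\alpha_l$, and view $w\in\K^{2^{b-l}}$ as a matrix $U$ with two columns. Then $\omega_l=T(U)$ for an additive map $T$. The shift $\omega_{l+1}$ is $T(w'(1,\alpha))$, with a uniform column $w'$ and a uniform $\alpha$. Consider two distributions of a matrix $M\in\K^{2\times2}$. Let $\nu_0$ be uniform on the invertible matrices. Let $\nu_1$ be the law of $\lambda(1,\beta)^T(1,\alpha)$, where $\lambda\in\K\setminus\{0\}$ and $\alpha,\beta\in\K$ are independent and uniform. For uniform $U$, the shift $T(UM)$ has the law of $\omega_l$ under $\nu_0$, and that of $\omega_{l+1}$ under $\nu_1$.

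Now also fix $y$ and $U$, and define on $\K^{2\times2}$
\[
f(M)=\one[(Ez)_{y+T(UM)}=0],\qquad
J_\nu(f)=\E_{M\sim\nu}\E_{M_0}f(M_0)f(M_0+M),
\]
with $M_0$ uniform. Because $T$ is additive and $y$ is uniform, $\psi_{l+1}-\psi_l$ is the average of $J_{\nu_1}(f)-J_{\nu_0}(f)$ over $(\alpha_1,\dots,\alpha_l,y,U)$.

Both $J_{\nu_0}(f)$ and $J_{\nu_1}(f)$ are within $2/q$ of $(\E f)^2$, for every $\{0,1\}$-valued $f$. For $\nu_0$, this holds because at most a fraction $2/q$ of the matrices are singular. For $\nu_1$, a nontrivial additive character takes the value $(-1)^{\operatorname{Tr}(\lambda R(\alpha,\beta))}$, where $R$ is a nonzero multilinear polynomial. Since $\Pr[R=0]\le2/q$, its mean lies in $[-1/(q-1),2/q]$. Parseval's identity gives the bound.

Each term of the average is thus bounded by $4/q$ and depends on $q^4$ symbols of $Ez$. There are $2^aq^lq^{2^{b-l}}\le p^{4a}$ terms. Lemma~\ref{rules} gives \eqref{hybrid}.

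The positions of $E'=\Sq(E,\epsilon)$ consist of $y\in\Omega$, the $b+1$ elements of $\K$ that determine $\omega_b$, and an element $\zeta$ of a fixed subset of $\F$ of size $q$. The symbol at such a position is $(Ez)_y+\zeta(Ez)_{y+\omega_b}$. Unless both symbols of $Ez$ vanish, at most one $\zeta$ makes it zero. So $\ag_{E'}-\psi_b$ has type $(2^aq^{b+1}p^2,1/q)$. Finally,
\[
\ag_{E'}(z)\one[z_v\ne0]=\bigl(\ag_E(z)\one[z_v\ne0]\bigr)^2+\one[z_v\ne0]\bigl(\ag_{E'}(z)-\psi_0(z)\bigr).
\]
The first term has type $(S^2,\eta^2)$. The second has bound $(4b+1)/q\le\epsilon$, in dimension at most $p(b+1)p^{4a+q^4}\le p^{6a+q^4}$.
\end{proof}

\subsection{Alternating the two operations}

Algorithm~\ref{alg} first increases the dimension while keeping the error constant, and then reduces the error.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\ell$, $a_0$, a prime $p\in[\ell^3,2\ell^3]$
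\STATE $E:=$ Reed--Solomon code of length $2^{a_0}$ and dimension $2^{a_0-4}$
\WHILE{$\log\dim E<\ell^{0.9}$}
\STATE $E:=\Sq(E\otimes E,1/64)$
\ENDWHILE
\FOR{$j=1,\dots,\lceil\log\log\ell\rceil$}
\STATE $E:=\Sq(E,\ell^{-0.22})$
\ENDFOR
\STATE \textbf{Output:} $E$
\end{algorithmic}
\caption{A certified code of nearly linear length.}\label{alg}
\end{algorithm}

\begin{proposition}\label{code}
For each $\gamma'\in(0,1)$ there is $a_0$ such that the following holds for all large $\ell$. The output of Algorithm~\ref{alg} has dimension $2^e$, with an integer $e\in[\ell^{0.9},2\ell^{0.9}]$, and length $n\in[2^e,2^{(1+\gamma')e}]$. It is $(S,2\ell^{-0.22})$-certified, with $S\ge n$ and $\log S=O_{\gamma'}(\ell^{0.9}\log^3\ell)$.
\end{proposition}

The proof is a computation with the two lemmas, given in Appendix~\ref{appB}.

\section{Size of the signature}\label{s4}

\subsection{Storing a subset in a subspace}

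We prove Theorem~\ref{memory}. Put $\ell=\log k$ and $\gamma'=\gamma/5$, and take the code $E$ of Proposition~\ref{code}, of dimension $B=2^e$. Let
\[
t=\Bigl\lfloor\frac{\ell}{(1+2\gamma')e}\Bigr\rfloor\le\ell^{0.1},\qquad I=\{0,1\}^{2et}.
\]
For large $k$ we have $k^{2-\gamma}\le|I|\le k^2$ and $n^t\le k^{(1+\gamma')/(1+2\gamma')}$.

\paragraph{The vectors.}
Let $b=\lceil\log(2et)\rceil$, and let $C$ be the $b$-th tensor power of the Reed--Solomon code of dimension $2$ and length $p$. By Lemma~\ref{tensor}(c), it is $(S_C,2b/p)$-certified with $S_C=2^{O(\log^2\ell)}$. Regard $I$ as a subset of $\F^{2^b}$ by padding with zeros. Let $g_i$ be uniform on the graph $\Gamma_i=\{(y,(Ci)_y):y\in\F^b\}$. Then $\rho=p^{b+1}=2^{O(\log^2\ell)}$. The kernel in Lemma~\ref{dual} is $Q(i,j)=\ag_C(i-j)$, and it has type $(\rho,1)$.

Let $J\subset[2et]$, and let $F$ be a kernel with $|F|\le1$ that depends only on $(i_J,j_J)$ and vanishes when $i_J=j_J$. Writing $d_J$ for the Hamming distance between $i_J$ and $j_J$, we have
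\[
QF=\sum_{c\in J}\bigl(Q\,\one[i_c\ne j_c]\bigr)\frac{F}{\max(1,d_J)}.
\]
Consequently,
\begin{equation}\label{control}
QF\quad\text{has type }\bigl(|J|\,2^{|J|}S_C,\ 2b|J|/p\bigr).
\end{equation}

\paragraph{The kernel.}
Write $i=(s,v_1,\dots,v_t)$, with $s\in\{0,1\}^{et}$ and $v_l\in\{0,1\}^e\simeq[B]$, and similarly $j=(s',v')$. Given $A\subset I$, let $x_s\in(\F^B)^{\otimes t}$ be the table whose entry at $v$ is $\one[(s,v)\in A]$. Evaluate the kernels \eqref{PK} at $(x_s,v)$ and $(x_{s'},v')$, and set $Z=Q(1-P_t)$. If $i\in A$ and $j\notin A$, the two values of $\pi_t$ differ. Hence $P_t=0$ and $Z(i,j)=Q(i,j)$. Moreover,
\[
Z=Q(1-P_0)+\sum_{l=1}^t\bigl(Q\,\one[v_l\ne v_l']\bigr)K_l+\sum_{l=1}^tQ\bigl(\one[v_l=v_l']K_l\bigr).
\]
The kernel $1-P_0$ depends only on $(s,s')$ and vanishes when $s=s'$. By \eqref{control} and Lemma~\ref{tensor}(a,b), the three parts of $Z$ have the respective types
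\[
\Bigl(et\,B^tS_C,\frac{2bet}p\Bigr),\quad
\Bigl(et\,BS_Cn^tp^{t+1},\frac{2bet}p\Bigr),\quad
\Bigl(2t\rho\,n^tp^{2t}S,\ 2t\ell^{-0.22}+\frac tp\Bigr).
\]
Each dimension is at most $n^t2^{o(\ell)}$, so their sum is at most $N$ for large $k$. The sum of the three bounds is at most $2\ell^{-0.12}+O(\ell^{-2}\log\ell)\le\ell^{-0.11}$. Lemma~\ref{dual} completes the proof.\qed

\subsection{The data matrix}\label{data}

We prove Theorem~\ref{lower}. Apply Theorem~\ref{memory} with $\gamma/2$, and put $\eta=(\log k)^{-0.11}$ and $G=\lfloor k/(4\rho)\rfloor$. Let $X$ consist of $G$ diagonal blocks, each with the columns $(g_i)_{i\in I}$, followed by zero rows up to a total of $k$ rows. For large $k$ it has $d=G|I|\ge k^{3-\gamma}$ columns. A scalar multiple of $X$ has entries in $\{0,1\}$, and scaling does not affect \eqref{sig}.

Choose a block and a set $A\subset I$. Place $V_A$ on the rows of this block and the first $N$ zero rows. Add the coordinate vectors of all other blocks, and call the resulting space $V$. Columns of the other blocks belong to $V$. Columns of the chosen block are at the distances given by Theorem~\ref{memory}.

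These distances are realized by a soft label matrix. Indeed, the columns of $X$ and the vectors of $V$ are supported on the first $m_0=G\rho+N\le k/2$ rows. For $u\in V$ and $c\in\R$,
\[
\|X_j-u-c\one\|_1\ge\|X_j-u\|_1-m_0|c|+(k-m_0)|c|\ge\|X_j-u\|_1.
\]
So replacing $V$ by $V+\R\one$ changes no distance. Since $\dim V<k$, we can choose $u_1,\dots,u_k$ spanning $V$ and summing to zero. For small $\tau>0$, the matrix $Y_A$ with columns $\one/k+\tau u_c$ is a soft label matrix with range $V+\R\one$.

Let $W$ be a signature of distortion $D$, with weights $w_i$ on the chosen block, and take $A=\{i:w_i>0\}$. The upper inequality in \eqref{sig} for $Y_\emptyset$ gives $\sum_iw_i\le D|I|$. The lower inequality for $Y_A$ then gives
\[
|I\setminus A|\le L_X(Y_A)\le L_{XW}(Y_A)\le\eta\sum_iw_i\le\eta D|I|.
\]
Thus $W$ omits at most a fraction $\eta D$ of every block.\qed

\subsection{Other summaries of the data}

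\begin{corollary}\label{summary}
Let $\gamma\in(0,1)$, let $k$ be large enough in terms of $\gamma$, and let $1\le D\le(\log k)^{1/10}$. Consider the $\{0,1\}$ matrices $X$ with $k$ rows and at most $k^3$ columns.
\begin{enumerate}
\item[(i)] Any encoding of these matrices from which a value in $[L_X(Y),DL_X(Y)]$ can be recovered for every soft label matrix $Y$ uses at least $k^{3-\gamma}$ bits on some $X$.
\item[(ii)] For some such $X$, every real matrix $X'$ with $k$ rows and $L_X\le L_{X'}\le DL_X$ on soft label matrices has at least $k^{2-\gamma}$ columns. This includes $X'=XW$ with a dense projection matrix $W$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the matrix of Section~\ref{data}, with $\gamma/2$ in place of $\gamma$. Split $I$ into pairs. By the greedy construction and Hoeffding's inequality, there is a binary code of length $|I|/2$, relative distance $1/4$ and size at least $\exp(|I|/16)$. Each word picks one element of every pair. This gives sets $A$ of size $|I|/2$ with $|A'\setminus A|\ge|I|/8$ for $A\ne A'$.

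Keep one such set of columns in each block. We obtain at least $\exp(d/16)$ matrices. If two of them keep $A\ne A'$ in some block, their losses at $Y_A$ are at most $\eta|I|/2$ and at least $|I|/8$, respectively. Since $\eta D\to0$, they cannot share an encoding. This proves (i).

For (ii), suppose that each of these matrices has an $X'$ with $s\le k^2$ columns, padding with zeros if needed. Subtracting a median from each column of $X'$ does not change its losses. Taking $Y$ constant then shows that $\|X'\|_1\le Dd$. Rounding the entries to multiples of $k^{-4}$ changes every loss by at most one. So the rounded matrices are distinct, and each is described by $O(sk\log k)$ bits. Hence $s=\Omega(d/(k\log k))$.
\end{proof}

\section{Discussion}

The exponent three has two sources. The labels can isolate any one of nearly $k$ blocks of features, and within that block they can fit any prescribed subset of nearly $k^2$ features. The second effect needs both choices made in \cite{BCC}. With the squared loss, $O(k)$ features suffice at fixed accuracy \cite{CEMMP}. With the $\ell_1$ loss but least-squares centers, the residual is $PX$ for a matrix $P$ depending only on $Y$. On our $k$-row matrix, $O(k/\epsilon^2)$ features then preserve $\|PX\|_1$ within $1\pm\epsilon$ for all $P$, by the $\ell_1$ sparsification theorem of \cite{RR} applied to the row space. The cubic size appears when the centers are optimized for the robust loss itself.

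The results have limits. The guarantee \eqref{sig} concerns all soft labelings at once, so Theorem~\ref{lower} does not bound the signature needed for one given labeling, or for $\{0,1\}$ labels. The values of $k$ that the proof requires are far beyond those met in applications. We do not claim that Corollary~\ref{summary} is sharp. Finally, we do not determine the size for distortions above $(\log k)^{1/10}$. The obstacle in our proof is the term $p^{q^4}$ in Lemma~\ref{square}.

\section{Conclusion}

For the $\ell_1$ loss with $k$ learned centers and soft labels, the worst-case size of a signature is $k^{3+o(1)}$ at every fixed distortion greater than one. The lower bound comes from exact primal-dual certificates for codes of nearly linear length. It also holds for the Huber loss and, counted in bits, for any summary of the data.

\appendix

\section{Extension to other criteria: Huber loss}

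Let $h:\R\to[0,\infty)$ satisfy $c_1|r|-c_2\le h(r)\le c_2|r|$ for constants $c_1,c_2>0$. The Huber function with any threshold is an example, as are the log-cosh and quantile losses. For weights $w\ge0$ put
\[
L^h_{X,w}(Y)=\sum_jw_j\inf_{c\in\R^k}\sum_ih\bigl((Yc-X_j)_i\bigr).
\]

\begin{corollary}
Let $k$ be large enough in terms of $\gamma$ and $h$, and let $X$ be a sufficiently large multiple of the matrix of Theorem~\ref{lower}. If $L^h_{X,\one}\le L^h_{X,w}\le DL^h_{X,\one}$ on soft label matrices, with $D\le(\log k)^{1/10}$, then $w$ has at least $k^{3-\gamma}/2$ nonzero entries.
\end{corollary}

\begin{proof}
Section~\ref{data} uses a finite family of matrices $Y$. For one of them and a column at distance $r$ from its range, the $h$-loss of $T$ times that column lies between $\max(0,c_1Tr-c_2k)$ and $c_2Tr$. For large $T$ it lies in $[c_1Tr/2,c_2Tr]$ in all these cases. So the weights $(2c_2/c_1)w$ satisfy \eqref{sig} on this family with distortion $(2c_2/c_1)^2D$. The argument of Section~\ref{data} applies, since $\eta D\to0$.
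\end{proof}

\section{Analysis of Algorithm~\ref{alg}}\label{appB}

We prove Proposition~\ref{code}. Constants in $O(\cdot)$ may depend on $a_0$. For large $\ell$ we have $2^{a_0}\le p$, and the values of $q$ below are at most $p$. The inequalities $S\ge n\ge B$ hold initially and after each use of Lemma~\ref{square}.

\paragraph{First loop.}
After $r$ rounds, let the dimension be $2^{e_r}$ and the length $2^{a_r}$. We show that the code is $(2^{\sigma_r},1/16)$-certified for suitable $\sigma_r$. Initially this holds with $\sigma_0=2^{a_0}\log p$. By Lemmas~\ref{tensor}(c) and~\ref{square}, one round gives the error $(1/8+2/p)^2+1/64\le1/16$.

We have $e_r=2^r(a_0-4)$. In each round $b$ and $q$ are at most an absolute constant times $\log a_r$. If $a_0$ is large, it follows that
\[
2a_r\le a_{r+1}=2a_r+(b+2)\log q\le2a_r(1+a_r^{-1/2}).
\]
Hence $a_r\le2^ra_0\exp(4a_0^{-1/2})$. Fix $a_0$ so large that this is at most $(1+\gamma'/2)e_r$. The loop stops after at most $\log\ell$ rounds, with $e=e_r\in[\ell^{0.9},2\ell^{0.9}]$.

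Since $q^4=O(a_r)$, the two lemmas give $\sigma_{r+1}\le2\sigma_r+O(a_r\log\ell)$. So $\sigma_r/a_r$ grows by $O(\log\ell)$ per round, and at the end $\sigma_r=O(e\log^2\ell)$.

\paragraph{Second loop.}
Put $\epsilon=\ell^{-0.22}$. Now $q=O(\ell^{0.22}\log\ell)$, so $q^4=O(e)$. Each round adds $O(\log^2\ell)$ to the logarithm of the length, which therefore stays below $(1+\gamma')e$. Each round replaces $\sigma$ by at most $2\sigma+O(e\log\ell)$. After $\lceil\log\log\ell\rceil$ rounds, $\sigma=O(e\log^3\ell)$.

The errors satisfy $\eta_0=1/16$ and $\eta_{j+1}=\eta_j^2+\epsilon$. As $\epsilon\le1/4$, induction gives $\eta_j\le\max(2\epsilon,2^{-2^j-1})$. At the end $2^j\ge\log\ell$, so $\eta_j\le2\epsilon$.\qed

\section{Sampling analysis}

We prove Theorem~\ref{upper}. The notation is independent of Sections~\ref{s2}--\ref{s4}, and $C$ denotes absolute constants. We sample features by sensitivity \cite{LS,VX}, and bound the entropy of the losses by sampling rows.

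We use symmetrization, the contraction principle and Dudley's entropy bound \cite{LT}, and two facts on normed spaces. By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate forms have norm one. By Lewis' theorem \cite{Lewis}, if $G\in\R^{m\times K}$ has rank $K$, then after a linear change of variables its rows are $G_i=w_ig_i^T$, with $w_i\ge0$, $\|g_i\|_2=1$ and $\sum_iw_ig_ig_i^T=I_K$.

\subsection{Sampling the rows}

The next lemma is a form of Lewis-weight sampling \cite{Tal,CP} for differences of losses \cite{CD,PPP}.

\begin{lemma}\label{rows}
For $G\in\R^{m\times K}$ there is a probability $\lambda$ on $[m]$ with the following property. Let $p\ge\lambda/3$ be a probability, $r_1,\dots,r_n\in\R^m$, $R_1,\dots,R_n\ge0$ and $\eta\in(0,1]$. Draw $T\ge CK\eta^{-2}\log(2nK)$ independent rows $i_s$ from $p$. With probability at least $1/2$, for all $l$ and all $z$ with $\|Gz\|_1\le R_l$,
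\[
\Bigl|\,\|r_l\|_1+\frac1T\sum_{s=1}^T\frac{|r_{li_s}+G_{i_s}z|-|r_{li_s}|}{p_{i_s}}-\|r_l+Gz\|_1\Bigr|\le\eta R_l.
\]
\end{lemma}

\begin{proof}
We may assume that $R_l>0$ and that $G$ has rank $K\ge1$ and is in Lewis' position. Then $\sum_iw_i=K$ and $\|z\|_2\le\|Gz\|_1$. Put $\lambda=w/K$.

First, the set $\{\|Gz\|_1\le1\}$ lies in the convex hull of a set $\mathcal N$ of at most $200K^2$ vectors of Euclidean norm at most $3$. To see this, draw $M=100K^2$ vectors $g$ from $\lambda$ and put $\Sigma=(K/M)\sum gg^T$. A variance computation, symmetrization and contraction give
\[
\E\Bigl(\|\Sigma-I_K\|_F+\sup_{\|z\|_2\le1}\Bigl|\frac KM\sum|\langle g,z\rangle|-\|Gz\|_1\Bigr|\Bigr)\le\frac{5K}{\sqrt M}=\frac12.
\]
Fix a draw for which the quantity in parentheses is at most $1/2$. If $\|Gz\|_1\le1$, the coefficients in $z=(K/M)\sum\langle g,z\rangle\Sigma^{-1}g$ have absolute sum at most $3/2$. So we can take $\mathcal N=\{\pm\frac32\Sigma^{-1}g\}$.

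Let $Z_l$ be the supremum of the error in the statement, divided by $R_l$. With independent signs $\epsilon_s$, symmetrization and contraction give
\[
\E\exp(\tau Z_l)\le\E\exp\Bigl(\frac{4\tau}T\max_{z\in\mathcal N}\Bigl|\sum_s\epsilon_s\frac{G_{i_s}z}{p_{i_s}}\Bigr|\Bigr).
\]
The summands are symmetric, are bounded by $9K$, and have variance at most $27K$. For $0\le\tau\le T/(36K)$, the right side is therefore at most $400K^2\exp(432\tau^2K/T)$. Take $\tau=\eta T/(864K)$, and apply Markov's inequality and a union bound over $l$.
\end{proof}

\subsection{Sampling the features}

Discard the zero columns of $X$. For a subspace $V$ of dimension at most $k$, put $f_V=\dist(\cdot,V)$, which is a seminorm, and $L(V)=\sum_jf_V(X_j)$. Let $V_0$ minimize $L$, and put $R=L(V_0)$. Write $X_j=u_j+r_j$, where $u_j$ is a closest point of $V_0$. Subspaces with $L(V)=0$ are preserved by any weights, so below we assume $L(V)>0$. We set $0/0=0$.

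The rows of the matrix $(u_1,\dots,u_d)$ span a subspace of $\ell_1^d$ of dimension at most $k$. Take an Auerbach basis $e^c$ of it, and extend the coordinate forms to vectors $\zeta^c\in[-1,1]^d$. Then $u_j=\sum_ce^c_j\sum_{j'}\zeta^c_{j'}u_{j'}$. Since $\sum_jf_V(u_j)\le L(V)+R\le2L(V)$,
\[
f_V(X_j)\le\sigma_jL(V),\qquad\text{where }\sigma_j=2\sum_c|e_j^c|+\frac{\|r_j\|_1}R,\quad\sum_j\sigma_j\le3k.
\]
Draw $n\ge3k$ independent indices $j_l$ with probabilities $\pi_j$ proportional to $\sigma_j$. Put $\tilde u_l=u_{j_l}/\pi_{j_l}$, $\bar r_l=r_{j_l}/(R\pi_{j_l})$, and
\[
F_V(l)=\frac{f_V(\tilde u_l+R\bar r_l)}{L(V)},\qquad
\Delta=\sup_V\Bigl|\frac1n\sum_lF_V(l)-1\Bigr|.
\]
Each $F_V(l)$ has expectation one. Both $F_V(l)$ and $\|\bar r_l\|_1$ are at most $3k$, and their averages over $l$ are at most $1+\Delta$. Put $M=\sqrt{3k(1+\Delta)}$, and give $\R^n$ the norm $(n^{-1}\sum_lF(l)^2)^{1/2}$. Every $F_V$ has norm at most $M$.

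\begin{lemma}\label{entropy}
For every sample and every $\eta\in[1/n,1/4]$, the set $\{F_V\}$ is covered by $\exp(Ck^2\eta^{-2}\log^2n)$ balls of radius $C\eta M$.
\end{lemma}

\begin{proof}
\emph{A bounded representation.} Choose among the $\tilde u_l$ a basis of their span of maximal volume. By Cramer's rule, $\tilde u_l$ has coordinates $b_l\in[-1,1]^k$ in it, after padding with zeros. Given $V$, subtract from each basis vector a closest point of $V$, and divide by $L(V)$. Append an Auerbach basis of $V$, padding both groups with zero columns. This gives $G\in\R^{m\times2k}$ with columns of $\ell_1$ norm at most $6k$. With $\theta=R/L(V)\in[0,1]$,
\[
F_V(l)=\min_{c\in\R^k}\psi_l(c),\qquad\psi_l(c)=\|\theta\bar r_l+G(b_l,c)\|_1.
\]
As $\psi_l(0)\le9k^2$, some minimizer $c_l$ lies in the cube $[-18k^2,18k^2]^k$.

\emph{Approximation by few rows.} Let $\nu_i$ and $\nu_i'$ be probabilities proportional to $\sum_l|\bar r_{li}|$ and to $\|G_i\|_1$, taken uniform if these all vanish. Note that $\nu$ does not depend on $V$. Put $\rho_l=F_V(l)+\theta\|\bar r_l\|_1$. Apply Lemma~\ref{rows} with $p=(\lambda+\nu+\nu')/3$, the vectors $\theta\bar r_l$, the radii $4\rho_l$, and $T=\lceil Ck\eta^{-2}\log n\rceil$. Call $\hat\psi_l$ the resulting estimate of $\psi_l$. It is a convex function of $c$.

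Suppose that the event of that lemma holds, and that $\rho_l>0$. We have $\|G(b_l,c_l)\|_1\le\rho_l$ and $\hat\psi_l(c_l)\le2\rho_l$. If $\|G(b_l,c)\|_1=4\rho_l$, then $\psi_l(c)\ge3\rho_l$, so $\hat\psi_l(c)\ge2\rho_l$. By convexity, $\hat\psi_l\ge\hat\psi_l(c_l)$ beyond this level. Hence the minimum $\hat F(l)$ of $\hat\psi_l$ over the cube is within $4\eta\rho_l$ of $F_V(l)$. If $\rho_l=0$, both are zero. Since $n^{-1}\sum_l\rho_l^2\le4M^2$, the vector $\hat F$ is within $8\eta M$ of $F_V$.

\emph{Counting without dependence on $m$.} The vector $\hat F$ is determined by $\theta$ and, for each sampled row $i$, by
\[
i,\qquad\kappa_i=\theta\nu_i/p_i\in[0,3],\qquad G_i/p_i\in[-6n^2,6n^2]^{2k}.
\]
The index $i$ enters only through $\kappa_i\bar r_{li}/\nu_i$, and $|\bar r_{li}|/\nu_i\le n^2$. Round all the real parameters down to multiples of $n^{-5}$. This moves $\hat F$ by at most $C/n$. If $\kappa_i$ is rounded to zero, the index is irrelevant, and we replace it by a fresh draw from $\nu$. Otherwise $p_i\le n^5\nu_i$. So each recorded index has law at most $(n^5+1)\nu$.

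Let $\mathbb Q$ be the law of a description whose indices are independent draws from $\nu$ and whose other entries are independent and uniform on their grids. It does not depend on $V$. The law of our description is at most $\exp(CTk\log n)\,\mathbb Q$. Thus, for each $V$, the descriptions giving a vector within $C\eta M$ of $F_V$ have $\mathbb Q$-measure at least $\frac12\exp(-CTk\log n)$. These sets are disjoint for vectors $F_V$ more than $2C\eta M$ apart. A maximal separated family is the required cover.
\end{proof}

By symmetrization, Lemma~\ref{entropy} and Dudley's bound truncated at $\eta=1/n$,
\[
\E\Delta\le C\,\E M\,\Bigl(\frac1n+\frac{k\log n}{\sqrt n}\int_{1/n}^1\frac{d\eta}\eta\Bigr)
\le C\sqrt{1+\E\Delta}\ \frac{k^{3/2}\log^2n}{\sqrt n}.
\]
For $n=\lceil Ck^3\epsilon^{-2}\log^4(2k/\epsilon)\rceil$, some sample therefore has $\Delta\le\epsilon/3$. Give feature $j$ the weight $|\{l:j_l=j\}|/\bigl(n\pi_j(1-\epsilon/3)\bigr)$. These weights satisfy \eqref{sig} for all real $Y$, with distortion $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. This proves Theorem~\ref{upper}.\qed

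\begin{thebibliography}{99}\small
\bibitem{ABNNR} N. Alon, J. Bruck, J. Naor, M. Naor, R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. \emph{IEEE Trans. Inform. Theory}, 1992.
\bibitem{BCC} M. Barlaud, A. Chambolle, J.-B. Caillau. Robust supervised classification and feature selection using a primal-dual method. arXiv:1902.01600, 2019.
\bibitem{CD} X. Chen, M. Derezi\'nski. Query complexity of least absolute deviation regression via robust uniform convergence. \emph{COLT}, 2021.
\bibitem{CEMMP} M. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. \emph{STOC}, 2015.
\bibitem{CP} M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem{FFGT} Y. Faenza, S. Fiorini, R. Grappe, H. R. Tiwary. Extended formulations, nonnegative factorizations, and randomized communication protocols. \emph{Math. Program.}, 2015.
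\bibitem{HV} L. Huang, N. Vishnoi. Coresets for clustering in Euclidean spaces: importance sampling is nearly optimal. \emph{STOC}, 2020.
\bibitem{IKW} R. Impagliazzo, V. Kabanets, A. Wigderson. New direct-product testers and 2-query PCPs. \emph{SIAM J. Comput.}, 2012.
\bibitem{JLLMW} S. Jiang, D. Li, I. M. Li, A. Mahankali, D. Woodruff. Streaming and distributed algorithms for robust column subset selection. \emph{ICML}, 2021.
\bibitem{KW} M. Karchmer, A. Wigderson. On span programs. \emph{Structure in Complexity Theory}, 1993.
\bibitem{KMRS} S. Kopparty, O. Meir, N. Ron-Zewi, S. Saraf. High-rate locally correctable and locally testable codes with sub-polynomial query complexity. \emph{J. ACM}, 2017.
\bibitem{LS} M. Langberg, L. Schulman. Universal $\epsilon$-approximators for integrals. \emph{SODA}, 2010.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
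\bibitem{Lewis} D. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 1978.
\bibitem{LWW} Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. arXiv:1904.05543, 2019.
\bibitem{LMW} H. Lin, V. Mirrokni, D. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.
\bibitem{Meir09} O. Meir. Combinatorial construction of locally testable codes. \emph{SIAM J. Comput.}, 2009.
\bibitem{Meir13} O. Meir. IP = PSPACE using error-correcting codes. \emph{SIAM J. Comput.}, 2013.
\bibitem{NN} J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Comput.}, 1993.
\bibitem{PPP} A. Parulekar, A. Parulekar, E. Price. L1 regression with Lewis weights subsampling. arXiv:2105.09433, 2021.
\bibitem{RR} V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
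\bibitem{SW} C. Sohler, D. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. \emph{FOCS}, 2018.
\bibitem{SWZ} Z. Song, D. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. \emph{STOC}, 2017.
\bibitem{Tal} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.}, 1990.
\bibitem{VX} K. Varadarajan, X. Xiao. On the sensitivity of shape fitting problems. \emph{FSTTCS}, 2012.
\bibitem{WY} D. Woodruff, T. Yasuda. Root ridge leverage score sampling for $\ell_p$ subspace approximation. arXiv:2407.03262, 2024.
\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 1991.
\end{thebibliography}
\end{document}
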